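# Policy Testing in Markov Decision Processes at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding, with error probability at most $\delta$, whether the value of a given policy in a discounted Markov decision process (MDP) exceeds a threshold. The MDP has $S$ states and $A$ actions and is accessed through a generative model. Ariu, Wang, Proutiere and Abe showed that, for a static allocation $\omega$, the optimal sample complexity is $(1+o(1))T^\star_\omega L$ as $L=\log(1/\delta)\to\infty$. We prove bounds that hold for every instance and every $\delta$ and keep the exact leading constant. For static sampling we obtain $T^\star_\omega(L+\tilde O(\sqrt{dL}+d))$, where $d\le SA$ always and $d\le 2S$ on all sufficiently hard instances. We show that a remainder of order $T^\star_\omega(\sqrt{SL}+S)$ is unavoidable, up to logarithmic factors. We then treat adaptive sampling, which was left open. Our algorithm uses $T^\star(L+\tilde O(\sqrt{SAL}+SA))$ samples, where $T^\star=\inf_\omega T^\star_\omega$, and every algorithm needs $\Omega(T^\star(L+SA))$ samples on some instance.

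## 1 INTRODUCTION

Before a policy is deployed, one often has to certify from simulations that its value meets a target. This task, called policy testing, is a basic pure exploration problem in reinforcement learning. Its difficulty varies widely between MDPs, so one wants guarantees in terms of the instance. Ariu et al. (2026) gave such a guarantee for a fixed allocation $\omega$ of samples among state–action pairs. Their algorithm PTST satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E_p[\tau]}{\log(1/\delta)}\le T^\star_\omega(p),$$
and they proved that the constant $T^\star_\omega(p)$ is optimal for that allocation.

This theorem leaves two questions open. The first is how small $\delta$ must be before the limit describes the cost. The stopping threshold of PTST exceeds $\log(1/\delta)$ by at least $(S-1)SA$, which dominates at any ordinary confidence level. The second, raised by the authors, is whether the best allocation can be learned. It can reduce the constant by a factor of order $SA$ compared with uniform sampling.

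In this paper we answer both questions. Write $L=\log(1/\delta)$. In the table, the static upper bound is displayed for uniform $\omega$ and $T^\star_\omega\ge A$; Theorem 3 covers all full-support allocations and all instances.

| Sampling | Ariu et al. (2026) | Upper bound | Lower bound (some instance) |
|---|---|---|---|
| Static | $T^\star_\omega L+o(L)$ | $T^\star_\omega\big(L+\tilde O(\sqrt{SL}+S)\big)$ | $T^\star_\omega\big(L+\tilde\Omega(\sqrt{SL}+S)\big)$ |
| Adaptive | open | $T^\star\big(L+\tilde O(\sqrt{SAL}+SA)\big)$ | $\Omega\big(T^\star(L+SA)\big)$ |

The unknown kernel enters the upper bounds only through its characteristic time. They involve no gap or smallest transition probability, and the horizon appears only inside logarithms. Up to logarithmic factors, the asymptotic regime therefore begins at $L\approx S$ for static sampling and at $L\approx SA$ for adaptive sampling.

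**Contributions.** (i) We prove finite-confidence lower bounds for static and adaptive policy testing (Theorems 1 and 2). (ii) We construct a stopping statistic that refutes candidate value functions, with a threshold that does not depend on the number of actions (Proposition 1). (iii) With this statistic and the sampling rule of PTST, we obtain a finite-confidence bound that implies the guarantee of Ariu et al. (Theorem 3). (iv) We give an adaptive algorithm with the optimal constant $T^\star$ and a square-root remainder (Theorem 4).

## 2 RELATED WORK

Characteristic times, and algorithms that attain them as $\delta\to0$, go back to Chernoff (1959) and Garivier and Kaufmann (2016). Degenne et al. (2019) learn the allocation by letting two no-regret learners play a game, an idea that we adopt. Their finite-confidence bounds concern one-parameter exponential families and involve instance-dependent constants other than the characteristic time. Simchowitz et al. (2017) and Chen et al. (2017) showed for bandits that terms independent of $\delta$ can dominate at moderate confidence.

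For MDPs, Al Marjani and Proutiere (2021) study best policy identification through a relaxation of the lower bound. Kone and Jamieson (2026) attain asymptotic optimality for that task in episodic MDPs. Khamaru et al. (2021) give instance-dependent bounds for estimating a value function. Sethi et al. (2026) test composite hypotheses on an uncontrolled ergodic chain, with a non-asymptotic lower bound and an asymptotic upper bound. The closest work is Ariu et al. (2026), whose model we use. We know of no earlier finite-confidence guarantee for policy testing with the optimal leading constant.

Several of our tools are borrowed. Testing a union of product hypotheses by betting is used in stratified inference (Spertus et al., 2024). Our single-pair statistic is a weighted sum of elementary symmetric polynomials, which are used to combine e-values by Vovk and Wang (2021) and Ming et al. (2026). The dual form of a KL projection under a mean constraint is due to Honda and Takemura (2010). Its control by a mixture follows Cover and Ordentlich (1996) and Agrawal et al. (2021). We also use randomized multilevel debiasing (Blanchet and Glynn, 2015), Exp3 (Auer et al., 2002), and moment matching as in support-size estimation (Wu and Yang, 2019).

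## 3 PRELIMINARIES

### 3.1 Markov Decision Processes

The state space $\mathcal S$ has $S$ elements and the action space has $A$. We index the $K=SA$ state–action pairs by $i=(s,a)$. The policy $\pi$, the deterministic reward $r$, the initial law $\rho$ and the discount $\gamma\in(0,1)$ are known. The kernel $p=(p_i)_i\in\Delta(\mathcal S)^K$ is unknown. For a law $\mu$ and a function $f$ on $\mathcal S$, we write $\mu f=\sum_s\mu(s)f(s)$.

Let $r^\pi(s)=\sum_a\pi(a|s)r(s,a)$, and let $\bar r$ be its increasing affine rescaling with minimum $0$ and maximum $1$. For a kernel $q$, set
$$(P_qv)(s)=\sum_a\pi(a|s)\,q_{sa}v,\qquad \mathcal B_qv=(1-\gamma)\bar r+\gamma P_qv .$$
The normalized value function $v_q\in[0,1]^S$ is the fixed point of $\mathcal B_q$. As $q$ varies, $\rho v_q$ ranges over $[v_{\min},v_{\min}+\gamma]$, where $v_{\min}=(1-\gamma)\rho\bar r$.

### 3.2 Policy Testing

After rescaling, the task is to find the sign $\mathrm{Ans}(p)$ of $\rho v_p-\vartheta$ for a known $\vartheta$. An *instance* is a kernel with $\rho v_p\ne\vartheta$. At each step the algorithm picks a pair $i$ and receives the next element of an i.i.d. sequence $X_{i,1},X_{i,2},\dots$ with law $p_i$. Let $N_i(t)$ be the number of samples of pair $i$ after $t$ steps. An algorithm is *$\delta$-PC* if, on every instance, its stopping time $\tau$ is almost surely finite and its answer is wrong with probability at most $\delta$.

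Let $\mathrm{Alt}(p)$ be the set of instances with the opposite answer. For $N\in\mathbb R_+^K$, put $|N|=\sum_iN_i$ and
$$F(N)=\inf_{q\in \mathrm{Alt}(p)}\sum_iN_i\,\mathrm{KL}(p_i,q_i),$$
with $0\cdot\infty=0$. The function $F$ is monotone, homogeneous and superadditive. The characteristic times are
$$T^\star_\omega(p)=1/F(\omega),\qquad T^\star(p)=\inf_\omega T^\star_\omega(p),$$
where $\omega$ ranges over probability vectors. They are finite when $\omega_{\min}=\min_i\omega_i>0$.

Write $\mathrm{kl}$ for the Bernoulli divergence, and let $\delta\le1/2$. By Lemma 1 of Kaufmann et al. (2016), a $\delta$-PC algorithm satisfies $\sum_i\mathbb E_p[N_i(\tau)]\mathrm{KL}(p_i,q_i)\ge\mathrm{kl}(\delta,1-\delta)\ge L-1$ for every $q\in\mathrm{Alt}(p)$. Hence
$$\mathbb E_p[\tau]\ge T^\star(p)(L-1).\tag{1}$$

### 3.3 Assumptions

The following is Assumption 1 of Ariu et al. (2026) in our normalization. It is in force throughout.

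**Assumption 1.** The function $r^\pi$ is not constant, $\rho_{\min}:=\min_s\rho(s)>0$, and $\kappa:=\min\{\vartheta-v_{\min},\,v_{\min}+\gamma-\vartheta\}>0$.

Define the known constant $\chi$ and the logarithmic factor $\Lambda$ by
$$\chi=\rho_{\min}(1-\gamma)^2\kappa,\qquad \Lambda(T)=\log\frac{K(1+T)(2+L)}{\chi}.$$
The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change between lines. Replacing $(\bar r,\vartheta)$ by $(1-\bar r,1-\vartheta)$ exchanges the two answers and preserves $\chi$. We therefore state one-sided results for the answer $+$ only.

The next lemma, proved in Appendix A, allows us to discretize.

**Lemma 1.** Let $\mathrm{Ans}(p)=+$ and $N\in\mathbb R_+^K$.

(a) $F(N)\le|N|\log(1/\kappa)$. In particular, $T\Lambda(T)\ge1$ for both characteristic times.

(b) If $0<\alpha\le1/2$ and $\rho v_q\le\vartheta+\alpha\chi/(1-\gamma)$, then $\sum_iN_i\mathrm{KL}(p_i,q_i)\ge F(N)-2\alpha|N|$.

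## 4 LOWER BOUNDS

Bound (1) compares $p$ with one alternative at a time. We obtain stronger bounds from families of kernels. Both theorems below hold for arbitrarily large characteristic times, so the extra cost is not an initialization effect.

An algorithm *samples in sweeps* if each consecutive block of $K$ steps visits every pair once. PTST does this under the uniform allocation.

**Theorem 1 (static sampling).** Let $S\ge C$, $\delta\le1/10$ and $T_0\ge1$, and let $\omega$ be uniform. There is a testing problem with $S$ states and one action with the following property. For every $\delta$-PC algorithm that samples in sweeps, some instance $p$ has $T:=T^\star_\omega(p)\ge T_0$, $\Lambda(T)\le C\log(SLT_0)$ and
$$\mathbb E_p[\tau]\ge T\Big(L+c\,\frac{\sqrt{SL}+S}{\log^2S}\Big).$$

**Theorem 2 (adaptive sampling).** Let $S\ge3$, $A\ge1$, $\delta\le1/10$ and $T_0\ge1$. There is a testing problem with $S$ states and $A$ actions with the following property. For every $\delta$-PC algorithm, some instance $p$ has $T:=T^\star(p)\ge T_0$, $\Lambda(T)\le C\log(KLT_0)$ and
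$$\mathbb E_p[\tau]\ge c\,T(L+SA).$$

The proofs are in Appendix B. The term $\sqrt{SL}$ comes from many parallel two-step paths: on each path, an alternative can suppress whichever transition happened to be observed less often. The term $S$ comes from two priors on exit probabilities with matching moments. The term $SA$ is the cost of finding a single informative pair.

## 5 BELLMAN CERTIFICATES

If $\mathrm{Ans}(q)=-$, then some vector $v$ satisfies $\rho v\le\vartheta$ and $\mathcal B_qv\le v$. For fixed $v$ these are only $S$ linear constraints on $q$. We answer $+$ once the data have refuted every such certificate $v$.

### 5.1 An Exponential Statistic for One Pair

For $f:\mathcal S\to\mathbb R$ and $N_i\ge0$ samples of pair $i$, define
$$\mathcal E_i(f)=\frac1{N_i!}\int_{-\min f}^\infty e^{-x}\prod_{k=1}^{N_i}\big(x+f(X_{i,k})\big)\,dx .$$

**Lemma 2.** For every kernel $q$, $\mathbb E_q[\mathcal E_i(f)]\le e^{q_if}$. Moreover, $\mathcal E_i$ is nondecreasing in $f$, and $\mathcal E_i(f+z)=e^z\mathcal E_i(f)$ for constants $z$. Hence $\log\mathcal E_i$ is 1-Lipschitz in the supremum norm.

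*Proof.* The expectation equals $\frac1{N_i!}\int_{-\min f}^\infty e^{-x}(x+q_if)^{N_i}dx$. Extending the integral down to $-q_if$ gives $e^{q_if}$. Increasing $f$ enlarges both the domain and the nonnegative integrand. The translation identity is a change of variables. ∎

The integral mixes over the unknown centering of $f$. An ordinary mixture would lose about $\log N_i$ for each pair. With the normalization $1/N_i!$, well-sampled pairs incur no such loss, and this removes the dependence on $A$.

### 5.2 The Stopping Statistic

At time $t\ge1$, put
$$h=\frac{\chi}{4t},\qquad R=\lceil h^{-2}\rceil,\qquad b_t=\log\frac{4Kt}{\chi},\qquad \mathcal V=\{v\in(h\mathbb Z\cap[0,1])^S:\rho v\le\vartheta\}.$$
Define
$$Z(v,\eta)=\sum_s\Big\{\eta_s\big[(1-\gamma)\bar r(s)-v(s)-h\big]+\sum_a\log\mathcal E_{sa}\big(\eta_s\gamma\pi(a|s)\,v\big)\Big\},$$
$$Z_t^+=\min_{v\in\mathcal V}\ \max_{\eta\in\{0,\dots,R\}^S}Z(v,\eta).$$
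Let $Z_t^-$ be the same statistic for $(1-\bar r,1-\vartheta)$.

**Proposition 1.** Fix a deterministic count vector $N$ with $|N|=t$.

(a) If $\rho v_q\le\vartheta$, then $\mathbb P_q(Z_t^+\ge x)\le(R+1)^Se^{-x}$ for all $x$.

(b) Let $\mathrm{Ans}(p)=+$, $0<\varepsilon\le1/4$ and $w\ge0$. Let $k_\varepsilon$ be the number of pairs with $N_i<C_0b_t/\varepsilon^2$. With probability at least $1-e^{-w}$,
$$Z_t^+\ge(1-3\varepsilon)F(N)-\frac C\varepsilon\big(Sb_t^2+wb_t+k_\varepsilon\big).$$

The proof is in Appendix C.

## 6 OPTIMAL ALGORITHMS

### 6.1 Static Sampling

Let $\beta_t=L+S\log(R+1)+\log(2t^2)$.

**Algorithm 1.** Input: $\delta$ and an allocation $\omega$ with $\omega_{\min}>0$.

1. At step $t$, sample a pair minimizing $N_i(t-1)/\omega_i$, breaking ties in a fixed order.
2. If $Z_t^+\ge\beta_t$ or $Z_t^-\ge\beta_t$, stop and output the sign of a statistic that reached $\beta_t$.

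**Theorem 3.** Algorithm 1 is $\delta$-PC. For every instance $p$ and every $\delta\in(0,1)$, with $T=T^\star_\omega(p)$,
$$\mathbb E_p[\tau]\le T\Big(\sqrt L+C\Lambda(T)\sqrt d\Big)^2,\qquad d=\min\Big\{SA,\ S+\frac1{T\omega_{\min}}\Big\}.$$

The proof is in Appendix D. Dividing by $L$ and letting $\delta\to0$ recovers the guarantee of Ariu et al. We have $d\le2S$ as soon as $T\ge1/(S\omega_{\min})$. This includes the instances of Theorem 1, so both terms of the remainder are optimal up to logarithmic factors.

**Remark.** PTST itself does not satisfy this bound. Take $\omega$ uniform and any deterministic kernel $p$, so that the empirical kernel equals $p$. PTST then stops only when $F(N(t))\ge L+(S-1)SA$. Since $F(N(t))\le(t+SA)/T$, it uses at least $T(L+(S-1)SA)-SA$ samples.

### 6.2 Adaptive Sampling

We first replace $\max_\omega F(\omega)$ by a finite game. Fix $\alpha\in(0,1/2]$, and in this subsection let $h=\chi\alpha/4$. A *cell* is a vector $\mathsf c=(v,m)\in(h\mathbb Z\cap[0,1])^{S+K}$ such that, for all $s$ and $i$,
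$$|\rho v-\vartheta|\le h,\qquad \min v\le m_i\le\max v,\qquad \Big|(1-\gamma)\bar r(s)+\gamma\sum_a\pi(a|s)m_{sa}-v(s)\Big|\le2h .$$
Let $\mathcal C$ be the set of cells, and put
$$H_i(\mathsf c)=\{u\in\Delta(\mathcal S):|uv-m_i|\le h\},\quad g_i(\mathsf c)=\min_{u\in H_i(\mathsf c)}\mathrm{KL}(p_i,u),\quad \Gamma(N)=\min_{\mathsf c\in\mathcal C}\sum_iN_ig_i(\mathsf c).$$

**Lemma 3.** For all $N\in\mathbb R_+^K$, $F(N)-2\alpha|N|\le\Gamma(N)\le F(N)$. Also $0\le g_i(\mathsf c)\le\log(1+1/h)$.

The payoffs $g_i(\mathsf c)$ are unknown. We use an estimator that is nearly unbiased, has second moment proportional to its mean, and reads few samples on average. In epoch $j\ge1$, set
$$\alpha=2^{-j},\qquad \ell=2\log(2K/h),\qquad B=18\ell^3,\qquad \zeta=2\ell\,2^{-j}.$$
For a block of $n$ samples of pair $i$ with empirical law $\hat\mu$, let
$$G=n\min_{u\in H_i(\mathsf c)}\mathrm{KL}(\hat\mu,u),\qquad \tilde G=(G-\ell)_+ .$$
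A *query* to pair $i$ draws a level $k\in\{1,\dots,j\}$ with probability $2^{-k}$. It reads the next $2^k$ samples of pair $i$ that no query has read, and returns for every cell
$$\hat g(\mathsf c)=\max\big\{\tilde G(\text{block})-\tilde G(\text{first half})-\tilde G(\text{second half}),\ -3\ell\big\}.$$
With the remaining probability $2^{-j}$, it reads nothing and returns $0$. A query reads $j$ samples in expectation.

**Lemma 4.** For every cell, $|\hat g(\mathsf c)|\le3\ell$, $\ |\mathbb E\hat g(\mathsf c)-g_i(\mathsf c)|\le\zeta$, and $\mathbb E[\hat g(\mathsf c)^2]\le B(g_i(\mathsf c)+\zeta)$.

**Algorithm 2.** Input: $\delta$. Set $\varepsilon=\min\{1/10,\sqrt{K/L}\}$ and $M=0\in\mathbb N^K$. After every sample, apply the stopping rule of Algorithm 1 to all the data, with threshold $\beta_t+K\log(t+1)$. For epochs $j=1,2,\dots$:

1. Sample each pair until $N_i\ge2^j$. Set $\lambda=\varepsilon/B$.
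2. For rounds $r=1,\dots,n_j$, where $n_j=\lceil K/\varepsilon\rceil2^j$:
   - Form the following probability vectors, summing over earlier rounds of this epoch:
   $$\mu_r(\mathsf c)\propto\exp\Big(-\lambda\sum_{r'<r}\hat g_{r'}(\mathsf c)\Big),\qquad w_r(i)\propto\exp\Big(\frac\lambda K\sum_{r'<r}\hat x_{r'}(i)\Big).$$
   - Draw $I_r$ from $\omega_r=(1-\varepsilon)w_r+\varepsilon/K$.
   - Query $I_r$ to obtain $\hat g_r$, calling the generative model only if the stored unread samples run out.
   - Set $\hat x_r(i)=\mathbf 1\{I_r=i\}\langle\mu_r,\hat g_r\rangle/\omega_r(i)$.
   - Add $2j$ to $M_{I_r}$, and sample $I_r$ until $N_{I_r}\ge M_{I_r}$.

**Theorem 4.** Algorithm 2 is $\delta$-PC. For every instance $p$ and every $\delta\in(0,1)$, with $T=T^\star(p)$,
$$\mathbb E_p[\tau]\le T\Big(L+C\Lambda(T)^6\big(\sqrt{SA\,L}+SA\big)\Big).$$

Together with (1), this gives $\mathbb E_p[\tau]/L\to T^\star(p)$ on every instance. By Theorem 2, the bound is also optimal in the worst case, up to logarithmic factors, at every $\delta\le1/10$.

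*Proof sketch.* By Lemma 4, the two learners lose only an $O(\varepsilon)$ fraction of the game value plus $\tilde O(K/\varepsilon)$. Hence $F(M)$ grows at nearly the optimal rate $1/T$. Each round increases $M$ by twice the number of samples that a query reads on average, so the actual counts stay close to $M$. Proposition 1 then shows that the algorithm stops when $F(M)\approx L$. The full proof is in Appendix E.

## 7 LIMITATIONS AND DISCUSSION

We have determined, up to logarithmic factors, the confidence level from which the characteristic time governs policy testing, for both static and adaptive sampling.

The results are statistical. Each $\mathcal E_i$ can be computed by expanding a polynomial, but $Z_t^\pm$ searches a grid of dimension $S$, and Algorithm 2 uses a grid of dimension $S+SA$. The solver analyzed by Ariu et al. also enumerates a grid, of dimension $SA$. We do not claim polynomial running time.

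Theorems 1 and 2 concern worst-case instances, and particular instances may have smaller remainders. For adaptive sampling we have shown that the term $T^\star SA$ is necessary, but not that the term $T^\star\sqrt{SAL}$ is. We have not optimized the logarithmic factors, and we do not treat single-trajectory sampling.

---

# Supplementary Material

## A Perturbation of Alternatives: Proof of Lemma 1

Let $s_-$ be a state with $\bar r(s_-)=0$, and let $e_s$ denote the point mass at $s$.

(a) Take $q_i=\kappa p_i+(1-\kappa)e_{s_-}$. At every positive time the expected reward $\bar r$ is at most $\kappa$. Hence $\rho v_q\le v_{\min}+\gamma\kappa<\vartheta$, and $q\in\mathrm{Alt}(p)$. Also $\mathrm{KL}(p_i,q_i)\le\log(1/\kappa)$.

(b) Let $s_*$ minimize $v_q$. Put $m=v_q(s_*)$ and $u=P_qv_q-m\ge0$. Since $m\le v_q(s_-)=\gamma(m+u(s_-))$, we have $m\le\gamma\|u\|_\infty/(1-\gamma)$. Thus
$$\rho v_q-v_{\min}=\gamma(m+\rho u)\le\frac{\gamma\|u\|_\infty}{1-\gamma}.$$
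Define $q'_i=(1-\alpha)q_i+\alpha e_{s_*}$. Then
$$v_q-v_{q'}=(I-\gamma P_{q'})^{-1}\gamma\alpha u\ge\gamma\alpha u .$$
With $\xi=\alpha\rho_{\min}(1-\gamma)$, the two displays give $\rho v_q-\rho v_{q'}\ge\xi(\rho v_q-v_{\min})$. By hypothesis, $\rho v_q-v_{\min}\le(1+\xi)(\vartheta-v_{\min})$. Therefore
$$\rho v_{q'}-v_{\min}\le(1-\xi^2)(\vartheta-v_{\min}),$$
so $q'\in\mathrm{Alt}(p)$. Finally, $\mathrm{KL}(p_i,q_i')\le\mathrm{KL}(p_i,q_i)-\log(1-\alpha)\le\mathrm{KL}(p_i,q_i)+2\alpha$. ∎

## B Lower Bounds: Proofs of Theorems 1 and 2

Each construction has a goal state $s_+$ with reward $1$, and all other rewards are $0$. In the kernels we construct, all unspecified probability goes to a sink state. In particular, the goal and the sink both move to the sink. Members of $\mathrm{Alt}(p)$ remain unrestricted.

Write $W(q)=\rho v_q/(1-\gamma)-\rho(s_+)$ for the expected discounted reward after time zero. The test compares $W(q)$ with a number $\Theta>0$. In each case $(1-\gamma)\Theta\le\gamma/2$, so Assumption 1 holds with $\kappa=(1-\gamma)\Theta$. The quantities $1/\chi$ and $T$ will be bounded by polynomials in $K$, $L$ and $T_0$, which gives the stated bounds on $\Lambda(T)$.

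### B.1 Parallel Two-Step Paths

We show that for $S\ge4$ and $L\ge L_0$, a large absolute constant, there is an instance with
$$\mathbb E_p[\tau]\ge T\big(L+c\min\{L,\sqrt{SL}\}\big).\tag{2}$$

**Construction.** Put
$$z=\log L,\quad \xi=\frac1L,\quad \theta=\frac1{\lceil200zT_0\rceil},\quad J=\Big\lfloor\min\Big\{\frac{S-2}2,\frac L{256z}\Big\}\Big\rfloor\ge1,\quad \gamma=\frac12 .$$
There are states $u_j,w_j$ for $j\le J$. The law $\rho$ gives mass $(1-\theta^2\xi^4)/J$ to each $u_j$ and spreads the rest uniformly over the other states. Let $\Theta=\theta^2(\xi^3/4+2\xi^4)$.

For a kernel $q$, write $a_j=q(w_j|u_j)$ and $b_j=q(s_+|w_j)$. Every kernel satisfies
$$W(q)\ge\frac{1-\xi^4}{4J}\sum_ja_jb_j .$$
If all other probability goes to the sink, then also $W(q)\le\frac1{4J}\sum_ja_jb_j+\theta^2\xi^4$.

The instance $p$ has $a_j=b_j=\theta$, and its answer is $+$. The $2^J$ kernels with $(a_j,b_j)\in\{(\theta\xi,\theta\xi^2),(\theta\xi^2,\theta\xi)\}$ for all $j$ have answer $-$. Let $\bar{\mathbb P}$ be the uniform mixture of their laws.

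**Characteristic time.** Let $I=3z\theta+2(1-\theta)\log(1-\theta)$, which lies in $[(3z-2)\theta,3z\theta]$. Every $q\in\mathrm{Alt}(p)$ has $\frac1J\sum_ja_jb_j\le\theta^2\xi^3e^{10\xi}$. We also have
$$\mathrm{kl}(\theta,a)\ge\theta\log(\theta/a)+(1-\theta)\log(1-\theta).$$
Data processing and concavity of the logarithm give the first inequality below. Any one of the $2^J$ alternatives gives the second:
$$J(I-10\theta\xi)\le S/T\le J(I+4\theta\xi).\tag{3}$$
In particular, $T_0\le T\le S/\theta$.

**Change of measure.** Let $\nu=\lceil\tau/S\rceil$. This is a stopping time for the filtration of complete sweeps, and we may assume $\mathbb E_p\nu<\infty$. Let $X_j(n)$ and $Y_j(n)$ count the transitions $u_j\to w_j$ and $w_j\to s_+$ in $n$ sweeps, and let $D_j=X_j-Y_j$.

The mixture is a product over $j$, and each factor is at least half of its larger component. The log-likelihood ratio $\mathcal L(n)$ of $\mathbb P_p$ to $\bar{\mathbb P}$ therefore satisfies
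$$\mathcal L(n)\le\sum_j\Big[\log2+\frac{3z}2(X_j+Y_j)-\frac z2|D_j|+(2n-X_j-Y_j)\log(1-\theta)+4n\theta\xi\Big].$$
Bounding each factor by its smaller component gives $\mathcal L(n)\le2z\sum_j(X_j+Y_j)$ as well.

Under $\bar{\mathbb P}$ the output $+$ has probability at most $\delta$. By data processing, $\mathbb E_p\mathcal L(\nu)\ge L-1$. Wald's identity then yields
$$J(I+4\theta\xi)\,\mathbb E_p\nu\ge L-1-J\log2+\frac z2\sum_j\mathbb E_p|D_j(\nu)|.\tag{4}$$

**The imbalance at the stopping time.** Let $\mu=\lfloor L/(256zJ)\rfloor\ge1$ and $n'=\mu/\theta$. Split the event $\{\nu\le n'\}$ according to whether the output is wrong and whether $\mathcal L(n')\le L/2$. A change of measure and Markov's inequality give
$$\mathbb P_p(\nu\le n')\le\delta+e^{L/2}\delta+\frac{8zJ\mu}L\le\frac1{16}.$$
Let $\sigma^2=\mathbb E_pD_j(n')^2=2\mu(1-\theta)\ge\mu$. Then $\mathbb E_pD_j(n')^4\le\sigma^2+3\sigma^4\le4\sigma^4$, and Hölder's inequality gives $\mathbb E_p|D_j(n')|\ge\sigma/2$. The process $|D_j|$ is a submartingale with bounded increments. By optional stopping and Cauchy–Schwarz,
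$$\mathbb E_p|D_j(\nu)|\ge\mathbb E_p\big[|D_j(n')|;\nu>n'\big]\ge\frac\sigma2-\frac\sigma4\ge\frac{\sqrt\mu}4 .$$

Now $\tau\ge S(\nu-1)$ and $(I-10\theta\xi)/(I+4\theta\xi)\ge1-\xi$. Thus (3) and (4) imply, for $L_0$ large,
$$\frac{\mathbb E_p\tau}T\ge(1-\xi)\Big(L-1-J\log2+\frac{zJ\sqrt\mu}8\Big)-3z\theta J\ge L+\frac{zJ\sqrt\mu}{16}.$$
Since $zJ\sqrt\mu\ge\sqrt{zJL/512}\ge c\min\{L,\sqrt{SL}\}$, this proves (2).

### B.2 Matching Moments

We show that for $S\ge C$ and $\delta\le1/10$, every $\delta$-PC algorithm that samples in sweeps has an instance with
$$\mathbb E_p[\tau]\ge c\,TS/\log^2S.\tag{5}$$

**Construction.** Let $J=S-2$, $k=\lceil\log_2(100S)\rceil$, $\theta=1/(100k^3T_0)$ and $\gamma=1-\theta$, and let $\rho$ be uniform. State $j\le J$ moves to $s_+$ with probability $4\theta Y_j^2$ and otherwise stays at $j$. Its unnormalized value is
$$f(Y_j)=\frac{4\gamma Y_j^2}{1+4\gamma Y_j^2}.$$
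Let $Y+k$ be binomial with parameters $(2k,1/2)$. Under the *odd prior*, the $Y_j$ are i.i.d. copies of $Y$ conditioned to be odd. The *even prior* is defined in the same way.

A finite difference of order $2k$ annihilates polynomials of smaller degree. Hence both parities have probability $1/2$, and the two conditional laws have equal moments up to order $2k-1$. Because $\mathbb P(Y=y)/(1+4\gamma y^2)$ decreases in $|y|$, the alternating-series bound gives
$$\mathbb E_{\rm odd}f-\mathbb E_{\rm even}f=2\,\mathbb E\frac{(-1)^Y}{1+4\gamma Y^2}\ge2\mathbb P(Y=0)-\mathbb P(Y=1)\ge\frac1{2\sqrt k}.$$

Put $\bar f=\mathbb Ef(Y)\ge3/8$, $\Delta=1/(8\sqrt k)$ and $\Theta=J\bar f/S$. Call a kernel from the odd prior *typical* if $\frac1J\sum_jf(Y_j)\ge\bar f+\Delta$; its answer is then $+$. By Hoeffding's inequality, for $S$ large, the odd prior produces a typical kernel with probability at least $0.99$. Likewise, the even prior produces an instance with answer $-$ with probability at least $0.99$.

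**Characteristic time.** Let $p$ be typical and $q\in\mathrm{Alt}(p)$. Start the chain at $j$, kill it with probability $\theta$ before each transition, and stop it when it leaves $j$. Under $p$ it exits to $s_+$ with probability $f(Y_j)$. Call the corresponding probability under $q$ $f'_j$. Since $W(q)\ge\frac1S\sum_jf_j'$, we have $\frac1J\sum_jf_j'<\bar f$.

The expected number of transitions is at most $1/\theta$. The chain rule and Pinsker's inequality give $\mathrm{KL}(p_j,q_j)\ge2\theta(f(Y_j)-f_j')^2$. Summing over $j$ yields $S/T\ge2\theta J\Delta^2$, and so $T\le64k/\theta$.

Conversely, the kernel with all exit probabilities equal to $\theta/2$ gives each state $j$ a value of at most $1/3$. It is therefore an alternative, and $1/T\le4\theta k^2\log(8k^2)\le1/T_0$.

**Indistinguishability.** Let $n=\lfloor1/(24\theta k)\rfloor$. Generate a sample of state $j$ by declaring it active with probability $4\theta k^2$, and sending an active sample to $s_+$ with probability $Y_j^2/k^2$.

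If fewer than $k$ of the first $n$ samples are active, the conditional probability of each outcome is a polynomial in $Y_j$ of degree at most $2k-2$. Its mean is then the same under both priors. At least $k$ samples are active with probability at most $(e/6)^k\le1/(100S)$. Hence the laws of $n$ sweeps under the two priors are within $0.01$ in total variation.

The output $+$ has probability at most $0.11$ under the even prior. Under the odd prior, stopping within $n$ sweeps with output $+$ thus has probability at most $0.12$, and the output $-$ has probability at most $0.11$. So some typical $p$ has $\mathbb P_p(\tau>nS)\ge1/2$. For this instance, $\mathbb E_p\tau\ge S/(96\theta k)\ge cTS/k^2$, which is (5).

**Proof of Theorem 1.** Let $\Xi=cS/\log^2S$ with the constant of (5), taken at most $1$. For $S$ large, $\Xi/2\ge L_0$.

If $L\le\Xi/2$, then (5) gives $\mathbb E_p\tau/T\ge L+\Xi/2$, and $\sqrt{SL}\le S$. If $L>\Xi/2$, we use (2). Its excess over $L$ is at least $c\,\Xi$ when $L\le S$, and at least $c(\sqrt{SL}+S)$ when $L>S$. ∎

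### B.3 One Informative Pair

**Proof of Theorem 2.** Let $\pi$ and $\rho$ be uniform, and let $\gamma=1/2$, $\theta=1/(2T_0)$ and $\Theta=\theta/(4K)$. There are $K'=(S-2)A$ pairs whose state is neither the goal nor the sink. For each such pair $i$, let $p^i$ send $i$ to $s_+$ with probability $\theta$. Let $p^0$ send every pair to the sink. Then $\mathrm{Ans}(p^i)=+$ and $\mathrm{Ans}(p^0)=-$.

Every kernel has $W(q)\ge q_i(s_+)/(2K)$, so every alternative has $q_i(s_+)<\theta/2$. Replacing $\theta$ by $\theta/3$ in $p^i$ gives an alternative. Hence
$$\theta/8\le\mathrm{kl}(\theta,\theta/2)\le1/T^\star(p^i)\le\mathrm{kl}(\theta,\theta/3)\le2\theta .$$

Let $t=K'/(4\theta)$. Under $p^0$, one of the $K'$ pairs, say $i$, is sampled at most $t/K'$ times in expectation during the first $\lfloor t\rfloor$ steps. The runs under $p^0$ and $p^i$ can be coupled to agree until a transition to $s_+$ is observed. Therefore
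$$\mathbb P_{p^i}(\tau\le t,\ \text{output}=+)\le\delta+\theta t/K'=\delta+1/4 .$$
It follows that $\mathbb P_{p^i}(\tau\le t)\le1/2$, and so $\mathbb E_{p^i}\tau\ge K'/(8\theta)\ge K'T^\star(p^i)/64$. Combining this with (1) proves the theorem. ∎

## C The Stopping Statistic: Proof of Proposition 1

Let $\psi(x)=e^{-x}-1+x\ge0$.

**Lemma 5.** Let $b\ge0$, and let $Y_1,\dots,Y_n$ be independent with $Y_k\le b$ and $\mathbb Ee^{-Y_k}\le1$. For $\varepsilon\in(0,1]$, with probability at least $1-e^{-w}$,
$$\sum_kY_k\ge(1-\varepsilon)\sum_k\mathbb EY_k-\frac{(1+b)w}\varepsilon .$$

*Proof.* For $\theta\in[0,1]$ and $x\le b$ we have $\psi(\theta x)\le\theta^2(1+b)\psi(x)$. For $x\le0$ this follows from the power series. For $x\ge0$ it follows from $x^2/(2+x)\le\psi(x)\le x^2/2$. Also $\mathbb E\psi(Y_k)\le\mathbb EY_k$. With $\theta=\varepsilon/(1+b)$,
$$\mathbb Ee^{-\theta Y_k}=1-\theta\mathbb EY_k+\mathbb E\psi(\theta Y_k)\le e^{-\theta(1-\varepsilon)\mathbb EY_k}.$$
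Multiply over $k$ and apply Markov's inequality. ∎

**Proof of (a).** Round $v_q$ down to the grid, obtaining $v\in\mathcal V$. Then $\mathcal B_qv\le v_q\le v+h$. By Lemma 2 and independence, for each $\eta\ge0$,
$$\mathbb E_qe^{Z(v,\eta)}\le\exp\langle\eta,\mathcal B_qv-v-h\rangle\le1 .$$
Markov's inequality and a union bound over $\eta$ complete the proof. ∎

**Proof of (b).** Fix $v\in\mathcal V$.

*Step 1: a convex problem.* Let $q^*$ attain
$$F_v=\min_q\Big\{\sum_iN_i\mathrm{KL}(p_i,q_i)+R\sum_s(\mathcal B_qv-v-h)_+(s)\Big\}.$$
If $\mathcal B_qv\le v+2h$, then $v_q\le v+2h/(1-\gamma)$. Lemma 1(b) with $\alpha=1/(2t)$ then shows that the first sum is at least $F(N)-1$. Otherwise the penalty is at least $Rh\ge4t/\chi\ge F(N)$, by Lemma 1(a). Hence $F_v\ge F(N)-1$.

The penalty is finite and convex, so the subdifferential sum rule applies. It provides $\eta^*\in[0,R]^S$ with two properties. First,
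$$F_v=D+\langle\eta^*,\mathcal B_{q^*}v-v-h\rangle,\qquad D:=\sum_iN_i\mathrm{KL}(p_i,q_i^*)\le F_v.\tag{6}$$
Second, each $q_i^*$ minimizes $u\mapsto uf_i+N_i\mathrm{KL}(p_i,u)$ over $\Delta(\mathcal S)$, where $f_{sa}=\eta^*_s\gamma\pi(a|s)v$.

*Step 2: one pair.* Fix $i$ and drop it from the notation, so that $N$ is a scalar in this step. If $N=0$, then $\log\mathcal E((1-\varepsilon)f)=(1-\varepsilon)\min f=(1-\varepsilon)q^*f$.

Suppose $N\ge1$. The optimality conditions give a constant $z$ such that $y=(z+f)/N$ is nonnegative on all of $\mathcal S$ and $q^*(s')y(s')=p(s')$ for every $s'$. Summing over $s'$ identifies $z$, and we obtain
$$y=1+\frac{f-q^*f}N\in[0,1+R],\qquad \mathbb E_p\log y=\mathrm{KL}(p,q^*),\qquad \mathbb E_p[1/y]\le1 .$$

Let $G$ have density $x^Ne^{-x}/N!$ on $\mathbb R_+$. Put $\mathcal I=[(1-\varepsilon)N,(1+\varepsilon)N]$ and $U=(1-\varepsilon)N/G$. When $G\in\mathcal I$, we have $U\in[1-2\varepsilon,1]$. Since $y\ge0$, the domain of integration of $\mathcal E((1-\varepsilon)N(y-1))$ contains $\mathcal I$. By the translation identity,
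$$\mathcal E((1-\varepsilon)f)\ge e^{(1-\varepsilon)q^*f}\ \mathbb E_G\Big[\mathbf 1\{G\in\mathcal I\}\prod_k\big(1+U(y(X_k)-1)\big)\Big].$$
Now use $1+U(y-1)\ge y^U$ and Jensen's inequality. With the deterministic number $\bar u=\mathbb E[U\mid G\in\mathcal I]\in[1-2\varepsilon,1]$, this gives
$$\log\mathcal E((1-\varepsilon)f)\ge(1-\varepsilon)q^*f+\bar u\sum_k\log y(X_k)+\log\mathbb P(G\in\mathcal I).\tag{7}$$

For $0\le x\le\varepsilon\sqrt N$, the density of $G$ at $N+x$ is at least $e^{-x^2/(2N)}/(e\sqrt N)$. Hence $\mathbb P(G\in\mathcal I)\ge\varepsilon/3$, and the last term of (7) is always at least $-1/\varepsilon$. If $N\ge C_0b_t/\varepsilon^2$ with $C_0$ large, Chernoff's bound gives $\mathbb P(G\notin\mathcal I)\le2e^{-cN\varepsilon^2}\le1/(2K)$. Summed over all pairs, the last terms of (7) are therefore at least $-1-k_\varepsilon/\varepsilon$.

*Step 3: summation.* By (6) and (7),
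$$Z(v,(1-\varepsilon)\eta^*)\ge(1-\varepsilon)(F_v-D)+\sum_{i,k}\bar u_i\log y_i(X_{i,k})-1-\frac{k_\varepsilon}\varepsilon .$$
The summands are independent and at most $\log(1+R)\le Cb_t$. By Jensen's inequality, $\mathbb E_p[y_i^{-\bar u_i}]\le1$. Their means add up to at least $(1-2\varepsilon)D$.

Apply Lemma 5 with $w+\log|\mathcal V|\le w+Sb_t$ in place of $w$. With probability at least $1-e^{-w}$, for all $v\in\mathcal V$ at once,
$$Z(v,(1-\varepsilon)\eta^*)\ge(1-3\varepsilon)F_v-\frac C\varepsilon\big(Sb_t^2+wb_t+k_\varepsilon\big).$$
By Lemma 2, rounding the coordinates of $(1-\varepsilon)\eta^*$ down to integers changes $Z$ by at most $3S$. Together with $F_v\ge F(N)-1$, this proves (b). ∎

## D Static Sampling: Proof of Theorem 3

**Correctness.** The counts are deterministic. By Proposition 1(a), the statistic with the wrong sign reaches $\beta_t$ at time $t$ with probability at most $\delta/(2t^2)$. These probabilities sum to less than $\delta$. Almost sure termination follows from the bound on $\mathbb E_p\tau$ below.

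**Tracking.** Let $m=\min_iN_i(t)/\omega_i$. A pair attained the minimum when it was last sampled, and the minimum never decreases. So $N_i(t)\le m\omega_i+1$ for all $i$. Summing gives $m\ge t-K$. Thus $N_i(t)\ge(t-K)\omega_i$ and $F(N(t))\ge(t-K)/T$.

We also have $S\le d$ and $K/T\le db_t$. The latter follows from Lemma 1(a) when $d=K$, and from $K\le1/\omega_{\min}$ otherwise.

**Stopping.** Put $x=t/T$, $C_1=\sqrt{2C_0}$ and $\varepsilon=C_1b_t\sqrt{d/x}$. Suppose that
$$\sqrt x\ge\sqrt L+C_2b_t\sqrt d\tag{8}$$
for a constant $C_2\ge\max\{4C_1,2\}$. Then $\varepsilon\le1/4$ and $t\ge2K$.

If $d<K$, then $N_i(t)\ge t\omega_{\min}/2\ge x/(2d)\ge C_0b_t/\varepsilon^2$, so $k_\varepsilon=0$. In all cases, therefore, $k_\varepsilon\le d$. Apply Proposition 1(b) with $w=2\log t$, and note that $\beta_t\le L+CSb_t$. With probability at least $1-t^{-2}$,
$$Z_t^{\mathrm{Ans}(p)}-\beta_t\ge x-C_3b_t\sqrt{dx}-L,$$
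where $C_3$ does not depend on $C_2$. If $C_2\ge C_3$, the right-hand side is nonnegative by (8).

Finally, write $\Lambda=\Lambda(T)$, so that $b_t\le2\Lambda+\log x$. At $x_1=(\sqrt L+C_4\Lambda\sqrt d)^2$ we have $\log x_1\le C\Lambda+2\log C_4$. For $C_4$ large, (8) thus holds at $x_1$. It then holds for all $x\ge x_1$, because $\sqrt x-C_2\sqrt d\log x$ is increasing there.

So $\mathbb P_p(\tau>t)\le t^{-2}$ for all $t\ge Tx_1$, and $\mathbb E_p\tau\le Tx_1+3$. The last term is absorbed because $T\Lambda\ge1$. ∎

## E Adaptive Sampling: Proof of Theorem 4

### E.1 The Finite Game

Fix a cell $(v,m)$ and a pair $i$, and write $H=H_i(\mathsf c)$. Let $\mathcal Y$ be the union of the two segments of functions
$$\Big\{1+\theta(v-m_i-h):0\le\theta\le\tfrac1{m_i+h-\min v}\Big\},\qquad\Big\{1+\theta(m_i-h-v):0\le\theta\le\tfrac1{\max v-m_i+h}\Big\}.$$
Every $y\in\mathcal Y$ takes values in $[0,1+1/h]$ and satisfies $uy\le1$ for all $u\in H$.

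We claim that for every law $\mu$ there is $y^*\in\mathcal Y$ with
$$\min_{u\in H}\mathrm{KL}(\mu,u)=\mathbb E_\mu\log y^*=\max_{y\in\mathcal Y}\mathbb E_\mu\log y,\qquad \mathbb E_\mu[y/y^*]\le1\quad\text{for all }y\in\mathcal Y.\tag{9}$$
This is the duality of Honda and Takemura (2010), and we include the short argument. By Jensen's inequality, it suffices to find $y^*\in\mathcal Y$ and $u^*\in H$ with $u^*(s)y^*(s)=\mu(s)$ for all $s$.

If $\mu\in H$, take $y^*=1$. If $\mu v>m_i+h$, let $f=v-m_i-h$. Let $\theta^*>0$ maximize $\phi(\theta)=\mathbb E_\mu\log(1+\theta f)$ on the first segment, and put $y^*=1+\theta^*f$. The measure $\mu/y^*$ has mass $1-\theta^*\phi'(\theta^*)\le1$. Mass is missing only if $\theta^*$ is the right endpoint, where $y^*$ vanishes at the minimizers of $v$. Place the missing mass at one of them. The resulting law has $u^*f=\phi'(\theta^*)(1+\theta^*\min f)=0$, so it lies in $H$. The case $\mu v<m_i-h$ is symmetric.

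**Proof of Lemma 3.** The bound on $g_i$ follows from (9).

Let $q\in\mathrm{Alt}(p)$. The segment from $p$ to $q$ contains a kernel $q'$ with $\rho v_{q'}=\vartheta$, and $\mathrm{KL}(p_i,q_i')\le\mathrm{KL}(p_i,q_i)$ by convexity. Round $v_{q'}$ down to $v$ on the grid, and round each $q'_iv$ down to $m_i$. Then $(v,m)$ is a cell and $q_i'\in H_i(v,m)$ for all $i$. Hence $\Gamma\le F$.

Conversely, suppose that $q_i\in H_i(\mathsf c)$ for all $i$. Then $\|\mathcal B_qv-v\|_\infty\le3h$, so $|\rho v_q-\vartheta|\le4h/(1-\gamma)=\alpha\chi/(1-\gamma)$. Lemma 1(b) gives the lower bound on $\Gamma$. ∎

### E.2 The Multilevel Estimator

**Proof of Lemma 4.** Write $g=g_i(\mathsf c)$, and take $y^*$ from (9) with $\mu=p_i$. For a block of length $n\le2^j$, applying (9) to the empirical law gives
$$G=\max_{y\in\mathcal Y}\sum_{k\le n}\log y(X_k)=\Sigma+D,\qquad \Sigma:=\sum_{k\le n}\log y^*(X_k),\quad D\ge0 .$$

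*The term $D$.* Parametrize either segment by $\theta\in[0,1]$. The product $\prod_ky(X_k)$ is a nonnegative combination of the polynomials $\theta^l(1-\theta)^{n-l}$. Each has maximum at most $\binom nl^{-1}$, which is $n+1$ times its integral. The last inequality in (9) therefore gives $\mathbb Ee^D\le2(n+1)\le2^{j+2}$. Since $e^{-\ell}\le4^{-j}/64$,
$$\mathbb ED\le\ell,\qquad \mathbb Ee^{D+2-\ell}\le2^{-j}.\tag{10}$$

*Range.* Let $\Delta=\tilde G-\tilde G'-\tilde G''$, where primes denote the two halves. Since $G\le G'+G''$, we have $\Delta\le\ell$, and so $|\hat g|\le3\ell$. Since $G\ge\Sigma'+\Sigma''$, we have $\Delta\ge-\ell-D'-D''$. Clipping at $-3\ell$ thus changes $\Delta$ by at most $e^{D'-\ell}+e^{D''-\ell}$. By (10), it changes the mean by at most $2^{-j}$.

*Mean.* Let $E_n=\mathbb E\tilde G$ for a block of length $n$. Then $E_1=0$, because $\log(1+1/h)\le\ell$. Also $|E_n-ng|\le\ell$ by (10). The mean of the unclipped estimator telescopes:
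$$\sum_{k=1}^j2^{-k}\big(E_{2^k}-2E_{2^{k-1}}\big)=2^{-j}E_{2^j}.$$
Hence $|\mathbb E\hat g-g|\le(\ell+1)2^{-j}\le\zeta$.

*Second moment.* Taking $y=1$ in (9) gives $\mathbb Ee^{-\Sigma}\le1$, so $\mathbb E\psi(\Sigma)\le ng$. Since $\psi(2)>1$, we get $\mathbb P(\Sigma>2)\le ng$. With (10), this yields $\mathbb P(\tilde G>0)\le ng+2^{-j}$.

At level $k$, the estimator is therefore nonzero with probability at most $2^{k+1}g+3\cdot2^{-j}$. Since $j\le\ell$,
$$\mathbb E\hat g^2\le9\ell^2\big(2jg+3\cdot2^{-j}\big)\le B(g+\zeta).\qquad∎$$

### E.3 One Epoch

For the analysis, let the sampling rule run forever. The *query filtration* is generated by the pairs $I_r$, the levels, and the samples that queries have read. Unread samples are independent of it, so Lemma 4 applies conditionally in every round.

**Lemma 6.** Condition on the query filtration at the start of epoch $j$. Let $\nu\le n_j$ be a stopping time of that filtration, and let $Q_i$ count the queries to pair $i$ in the first $\nu$ rounds of the epoch. Then
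$$\mathbb EF(Q)\ge(1-5\varepsilon)\frac{\mathbb E\nu}{T^\star(p)}-\frac{CK\ell^4}\varepsilon .$$

*Proof.* Exponential weights $\mathbf w_r$ with rate $\eta$ on $n$ experts, with gains $z_r$ such that $|\eta z_r|\le1$, satisfy
$$\max_e\sum_rz_r(e)\le\sum_r\langle\mathbf w_r,z_r\rangle+\eta\sum_r\langle\mathbf w_r,z_r^2\rangle+\frac{\log n}\eta.\tag{11}$$
This pathwise bound follows by applying $e^x\le1+x+x^2$ to the total weight. Both learners meet the condition, since $|\hat g_r|\le B$ and $\omega_r(i)\ge\varepsilon/K$.

Put
$$\Phi_i=\mathbb E\sum_{r\le\nu}\langle\mu_r,g_i\rangle,\qquad \Phi^*=\max_i\Phi_i,\qquad \Phi=\mathbb E\sum_{r\le\nu}\langle\mu_r,g_{I_r}\rangle .$$
Let $\mathrm{err}$ denote any quantity bounded by $CK\ell^4/\varepsilon$. Because $\log|\mathcal C|\le K\ell$, each of $n_j\zeta$, $n_j\alpha$, $\lambda^{-1}\log|\mathcal C|$ and $\lambda^{-1}K\log K$ is of this size.

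*Value of the game.* For every allocation $\omega$, we have $\Phi^*\ge\sum_i\omega_i\Phi_i\ge\Gamma(\omega)\mathbb E\nu$. By Lemma 3,
$$\Phi^*\ge\mathbb E\nu/T^\star(p)-\mathrm{err}.$$

*The learner on pairs.* Apply (11) to $\hat x_r$ and take expectations for each fixed comparator $i$. Given the past, the mean of $\hat x_r(i)$ is within $\zeta$ of $\langle\mu_r,g_i\rangle$. Its second moment is at most $B(\langle\mu_r,g_i\rangle+\zeta)/\omega_r(i)$. Since $w_r\le\omega_r/(1-\varepsilon)\le2\omega_r$,
$$\Phi^*\le\frac\Phi{1-\varepsilon}+\frac{2\varepsilon}K\sum_i\Phi_i+\mathrm{err}.$$
Hence $\Phi\ge(1-3\varepsilon)\Phi^*-\mathrm{err}$.

*The learner on cells.* Applying (11) to $-\hat g_r$ and using Lemma 4 gives
$$(1-\varepsilon)\Phi\le\mathbb E\min_{\mathsf c}\sum_{r\le\nu}\hat g_r(\mathsf c)+\mathrm{err}.$$

*From estimates to payoffs.* By Lemma 4 and $e^x\le1+x+x^2$, for each cell the process
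$$\exp\Big(\lambda\sum_{r'\le r}\big[\hat g_{r'}(\mathsf c)-(1+\varepsilon)(g_{I_{r'}}(\mathsf c)+\zeta)\big]\Big)$$
is a supermartingale. Stop it at $\nu$, sum over cells, and apply Jensen's inequality. The expected maximum over cells of the inner sum is then at most $\lambda^{-1}\log|\mathcal C|$. Therefore
$$\mathbb E\min_{\mathsf c}\sum_{r\le\nu}\hat g_r(\mathsf c)\le(1+\varepsilon)\mathbb E\Gamma(Q)+\mathrm{err}.$$

Chaining the four bounds and using $\Gamma\le F$ proves the lemma. ∎

### E.4 Completion of the Proof

Write $T=T^\star(p)$ and $\Lambda=\Lambda(T)$.

**Correctness.** There are at most $(t+1)^K$ count vectors with total $t$. Apply Proposition 1(a) to each of them. The statistic with the wrong sign reaches its threshold at time $t$ with probability at most $\delta/(2t^2)$. Summing over $t$ bounds the error probability by $\delta$. Termination follows from the bound on $\mathbb E_p\tau$ below.

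**A sufficient condition for stopping.** Apply Proposition 1(b) to every count vector with total $t$, with $w=K\log(t+1)+3\log t$ and $k_\varepsilon\le K$. With probability at least $1-t^{-3}$, all these bounds hold. Let $t_{\rm bad}$ be the last $t$ at which one of them fails, or $0$ if none fails. Then $\mathbb Et_{\rm bad}\le\sum_tt^{-2}<2$. At any time $t>t_{\rm bad}$, the stopping condition is met if
$$(1-3\varepsilon)F(N(t))\ge L+CKb_t^2/\varepsilon .$$
During epoch $j$ we have $t\le CK4^j/\varepsilon$, and so $b_t\le C(j+\Lambda)$. In that epoch it therefore suffices that
$$F(N(t))\ge x_j:=\frac{L+C_5K(j+\Lambda)^2/\varepsilon}{1-3\varepsilon}.\tag{12}$$

Throughout an epoch $j\ge2$, all counts are at least $2^{j-1}$, so $F(N(t))\ge2^{j-1}/T$. Hence there is a deterministic $j_1$ with $1\le j_1\le C\Lambda$ such that (12) holds throughout every epoch after $j_1$.

Let $\sigma$ be the first round after which $F(M)\ge x_{j_1}$, or the last round of epoch $j_1$ if that comes earlier. This is a bounded stopping time of the query filtration. From now on, $M$ denotes its value after round $\sigma$, and $t_\sigma$ is the number of samples drawn by then. Since $N(t)\ge M$ for $t\ge t_\sigma$, condition (12) holds at every time after $t_\sigma$. Thus
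$$\mathbb E_p\tau\le\mathbb Et_\sigma+3.\tag{13}$$

**The size of $M$.** The last round adds at most $2j_1$ to one coordinate of $M$. Apply Lemma 3 with $\alpha=1/(2|M|)$ before and after that round. Since $\log|M|\le C\Lambda$, this gives $F(M)\le x_{j_1}+C\Lambda^2$.

Let $Q^{(j)}$ count the queries made in epoch $j$ up to round $\sigma$. Then $M=\sum_{j\le j_1}2jQ^{(j)}$, and superadditivity gives $F(M)\ge\sum_{j\le j_1}2jF(Q^{(j)})$. In all these epochs $\ell\le C\Lambda$. Lemma 6 now yields
$$(1-5\varepsilon)\frac{\mathbb E|M|}T\le x_{j_1}+\frac{CK\Lambda^6}\varepsilon.\tag{14}$$

**Samples beyond $M$.** Let $U_i^{(j)}$ be the number of samples of pair $i$ read by queries in epoch $j$ up to round $\sigma$. A query reads at most $2^j$ samples, with mean $j$. Since $e^x\le1+2x$ on $[0,1]$, the process
$$\exp\big(2^{-j}(U_i^{(j)}-2jQ_i^{(j)})\big)$$
is a supermartingale over the rounds of the epoch. Conditionally on the epoch being started by round $\sigma$, it follows that $\mathbb E(U_i^{(j)}-2jQ_i^{(j)})_+\le2^j$.

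After round $\sigma$, the count $N_i$ is the largest of $M_i$, $\sum_jU_i^{(j)}$ and $2^{j'}$, where $j'$ is the current epoch. Therefore
$$\mathbb Et_\sigma\le\mathbb E|M|+\mathbb E\sum_{j\le j'}2K2^j\le\mathbb E|M|+2\varepsilon\,\mathbb E\sum_{j\le j'}n_j .$$
Each round adds at least $2$ to $|M|$, so $\sum_{j\le j'}n_j=n_1+2\sum_{j<j'}n_j\le n_1+|M|$. Hence
$$\mathbb Et_\sigma\le(1+2\varepsilon)\mathbb E|M|+8K.\tag{15}$$

Combining (13), (14) and (15) with $T\Lambda\ge1$, we obtain
$$\mathbb E_p\tau\le T\Big(L+C\varepsilon L+\frac{CK\Lambda^6}\varepsilon\Big).$$
Substituting $\varepsilon=\min\{1/10,\sqrt{K/L}\}$ proves Theorem 4. ∎
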